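# Representation Learning with Spliced Histories: Efficient and Rate-Optimal Exploration with Unbounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider reward-free reinforcement learning from rich observations when the latent state is determined by the whole history, rather than by the current observation as in a Block MDP. Mhammedi, Foster and Rakhlin (2023) showed that a policy cover for a Block MDP can be learned efficiently from $\mathrm{poly}/\varepsilon^2$ episodes. We remove the block assumption and improve the rate. Emission supports may overlap, and the decoder may need arbitrarily long memory. We ask only that two states with different latent transitions have futures that some test in the learner's class can tell apart, with strength $\gamma$. Our algorithm, SPLICE, is model-free, accesses the class through a log-loss oracle, and learns a policy cover from $\mathrm{poly}/(\gamma^2\varepsilon)$ episodes. The dependence on $\gamma$ and $\varepsilon$ is optimal up to logarithms. The algorithm decodes each new observation against a stored history, and it targets unobserved states through a game between a prover and a verifier.

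## 1 Introduction

An agent with a camera often cannot tell its situation from the current frame. Whether a door will open may depend on a key collected long before. Such an agent has to learn what to remember while it is still learning where to go.

Efficient algorithms are best understood when no memory is needed. In a Block MDP (Du et al., 2019), each observation identifies the latent state through an unknown decoder from a known class $\Phi$. With $S$ latent states, $A$ actions and horizon $H$, the main theorem of Mhammedi et al. (2023a) states that their algorithm MusIK finds a $(1/4,\varepsilon)$-policy cover from

$$\tilde O\big(A^2H^4S^{10}(AS^3+\log(|\Phi|/\delta))/\varepsilon^2\big)$$

episodes, with no reachability assumption. The guarantees we know of for decoders with memory each have at least one of three limitations:

1. They need a short memory window or a small observation alphabet.
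2. They need emission models, Bellman completeness, or access to latent states during training.
3. They search a version space and are not oracle-efficient.

**Our contributions.** We extend the theorem of Mhammedi et al. (2023a) to decoders that read the entire history, with none of these limitations.

- SPLICE learns a policy cover from $\mathrm{poly}/(\gamma^2\varepsilon)$ episodes (Theorem 3.1). The parameter $\gamma$ comes from a condition on pairs of states that does not require linearly independent emissions.
- The rate $1/(\gamma^2\varepsilon)$ is optimal (Theorem 3.2).
- Block MDPs have $\gamma=1$. For them we obtain $(1/2,\varepsilon)$-covers with $S$ policies per layer, at rate $1/\varepsilon$ (Corollary 3.3).
- The cover yields an $\varepsilon$-optimal policy at rate $1/(\gamma^2\varepsilon^2)$ (Theorem 3.4).

| | State is read from | Learner is given | Oracle-efficient | Cover | Policy |
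|---|---|---|---|---|---|
| MusIK (Mhammedi et al., 2023a) | last observation | decoders | yes | $1/\varepsilon^2$ | $1/\varepsilon^2$ |
| $m$-GOLF (Efroni et al., 2022) | last $m$ steps | complete value class | no | – | $A^m/\varepsilon^2$ |
| PORL² (Guo et al., 2023) | last $m$ steps | full model class | yes | – | $A^{2m}/\varepsilon^2$ |
| SPLICE (delay one) | **whole history** | decoders and tests | yes | $1/(\gamma^2\varepsilon)$ | $1/(\gamma^2\varepsilon^2)$ |

*Table 1: Episodes needed, with polynomial factors omitted.*

**Organization.** Section 2 defines the model. Section 3 gives the algorithm and its guarantees, Section 4 outlines the analysis, and Section 5 lists open questions. The appendices contain all proofs.

## 2 Problem Setting

The latent space is layered, $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_H\subseteq[S]$, and the action set $\mathcal A$ has size $A$. The state $s_1$ has a fixed law, and $s_{h+1}\sim T(\cdot\mid s_h,a_h)$. The agent sees only $x_h\sim q(\cdot\mid s_h)$. The observation space is arbitrary, and the supports of the laws $q(\cdot\mid s)$ may overlap.

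We call $z_h=(x_1,a_1,\dots,x_h)$ the *history* and $w_h=(x_{h+1},a_{h+1},\dots,x_H)$ the *future*.

**Reward-free exploration.** The learner runs episodes with policies of its choice, which may be randomized and history-dependent. Let $d^\pi(s)$ be the probability that $\pi$ visits $s$, and let $p(s)=\sup_\pi d^\pi(s)$.

**Definition 2.1 (Policy cover).** A set $\Psi$ is an $(\alpha,\varepsilon)$-policy cover if $\max_{\pi\in\Psi}d^\pi(s)\ge\alpha\,p(s)$ whenever $p(s)\ge\varepsilon$. It is a cover *for layer $h$* if this holds for $s\in\mathcal S_h$.

**Function approximation.** The learner has a finite class $\Phi$ of maps that send histories and futures to $[S]$. A map acts as a *decoder* on histories and as a *test* on futures. Separate classes of decoders and tests can be combined by taking their product.

**Assumption 2.1 (History decodability).** Some $\phi_\star\in\Phi$ satisfies $\phi_\star(z_h)=s_h$ almost surely, for all $h$ and under every policy.

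A combination lock with blank observations satisfies this assumption and cannot be explored, so we also need the states to leave some trace. Write $D(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$, and let $P^Y$ be the image of $P$ under a map $Y$. For a family $\mathcal Y$ of maps, set

$$D_{\mathcal Y}(P,Q)=\max_{Y\in\mathcal Y}D(P^Y,Q^Y).$$

Suppose we play $a$ at $s\in\mathcal S_t$ and then act uniformly at random. Let $K_{s,a}$ be the law of $w_t$, and let $T^m_{s,a}$ be the law of $s_{t+m}$.

**Assumption 2.2 (Pairwise revealing with delay $m$).** There is $\gamma\in(0,1]$ such that, for all $t\le H-m$, $s,\tilde s\in\mathcal S_t$ and $a\in\mathcal A$,

$$D_\Phi(K_{s,a},K_{\tilde s,a})\ge\gamma^2D(T^m_{s,a},T^m_{\tilde s,a}).$$

The delay does not limit the decoder's memory, and the main case is $m=1$. We write $B=A^{m-1}$.

**Proposition 2.1 (Examples).** Assumption 2.2 holds in each of the following cases.

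1. Block MDPs with a realizable decoder class, with $m=1$ and $\gamma=1$.
2. $m$-step decodable POMDPs (Efroni et al., 2022) with a realizable decoder class, with $\gamma=1$.
3. Separated systems, with $m=1$. These satisfy $D_\Phi(K_{s,a},K_{\tilde s,a})\ge2\gamma^2$ whenever $T^1_{s,a}\ne T^1_{\tilde s,a}$.
4. Observable systems with a recurrent decoder, with $m=1$ and $\gamma^2=\sigma^2/2$. These satisfy three conditions:
   - From every $(s,a)$, the next state equals $\psi(s,a,x)$ almost surely, where $x$ is the next observation.
   - A finite-valued map $g$ satisfies $\|\sum_{s\in\mathcal S_h}c_s\,q(\cdot\mid s)^g\|_1\ge\sigma\|c\|_1$ for all $h$ and all real vectors $c$.
   - For all $s,\tilde s,a$, the class $\Phi$ contains the test $(\psi(s,a,x),\psi(\tilde s,a,x),g(x))$, with $S$ enlarged to hold its labels.

Case 3 includes deterministic dynamics in which each state emits a coin flip with its own bias. There the emission matrix has rank at most two, and decoding may require every past action.

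### 2.1 Preliminaries

**Divergences.** We also use

$$\Delta(P,Q)=\sum\frac{(P-Q)^2}{P+Q},\qquad \mathrm{JS}(P,Q)=\sum\Big(P\log\frac{2P}{P+Q}+Q\log\frac{2Q}{P+Q}\Big).$$

The standard comparisons are

$$D\le\Delta\le2D,\qquad \Delta/2\le\mathrm{JS}\le\Delta,\qquad D\le\mathrm{KL}.\tag{1}$$

The middle one follows from $u^2\le(1+u)\log(1+u)+(1-u)\log(1-u)\le2u^2$. The divergence $D$ is jointly convex, is at most 2, and cannot increase under maps. Both $D$ and $D_{\mathcal Y}$ satisfy $D(P,R)\le2D(P,Q)+2D(Q,R)$.

**The oracle.** Given examples $(y_l,c_l,u_l,u_l')$ with weights $\omega_l\ge0$, where $y_l$ and $c_l$ are discrete, the oracle solves

$$\max_{\phi,\phi'\in\Phi,\ f}\ \sum_l\omega_l\log f\big(y_l\mid c_l,\phi(u_l),\phi'(u'_l)\big)\tag{2}$$

over all conditional probability tables $f$. This is MusIK's log-loss problem with weights, a discrete side input, and a separate decoder in each slot. The last two features also appear in HOMER (Misra et al., 2020).

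We use (2) in two ways. It minimizes an empirical conditional entropy. With binary labels marking two finitely supported distributions, it maximizes the JS divergence between their images.

## 3 Spliced Histories: Algorithm and Main Results

We first explain why memory obstructs existing methods. We then describe the algorithm, state its guarantee, and apply it to rewards.

### 3.1 Challenges and Related Work

HOMER, MusIK and the algorithm of Rohatgi and Foster (2025) build covers by backward dynamic programming, in the manner of PSDP (Bagnell et al., 2003). Their regression problems are well specified because a roll-out ignores what happened before it began. BRIEE (Zhang et al., 2022) and VoX (Mhammedi et al., 2023b) likewise rely on Markovian observations.

Memory creates two difficulties.

1. A roll-out that applies an imperfect decoder to the real history depends on that history. Its value is then no longer a function of the latent state.
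2. A target state need not have a signature that can serve as a reward. A mixture of other states may produce exactly the same distribution of futures.

Earlier work avoids these difficulties through other assumptions. Efroni et al. (2022) use a window and Bellman completeness, and they ask whether completeness can be dropped. Guo et al. (2023) and Liu et al. (2023) use a class of full models, the latter with optimistic planning. Golowich et al. (2022) learn observable POMDPs over finite alphabets in quasi-polynomial time.

History decodability appears in regular decision processes, which Ronca and De Giacomo (2021) learn over finite alphabets. It is also essentially the deterministic filter condition of Cai et al. (2024), whose learner sees the latent states during training.

### 3.2 The SPLICE Algorithm

SPLICE has a sample size $n$ and two subroutines. Let

$$\ell=\lceil\log_2n\rceil,\qquad M=1+(S\ell+1)HAS\ell,\qquad\delta'=\delta/(3HM).$$

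**The Refine subroutine.** Given samples of a pair $(u,v)$, Refine finds one decoder of $u$ that predicts every *probe* $Y(v)$ in a family $\mathcal Y$. The greedy selection of probes follows Modi et al. (2024). The comparison of real and shuffled pairs follows Misra et al. (2020).

> **Algorithm 1: Refine.** *Input:* $n$ pairs $(u,v)$ and a family $\mathcal Y$ of probes, each with at most $k$ values.
>
> Set $N=2S\lceil\log_2(2Sn)\rceil$ and $\eta=\big(S^3k\log(n+1)+\log(|\Phi|^2|\mathcal Y|/\delta')\big)/n$. Start with an empty list $\mathcal L$, and repeat at most $N$ times:
>
> 1. Choose $\hat\phi\in\Phi$ to minimize the sum of empirical conditional entropies $\sum_{Y\in\mathcal L}\hat{\mathsf H}(Y(v)\mid\hat\phi(u))$.
> 2. Let $\hat P$ be the empirical law of $(u,v)$. Let $\hat P_j$ be the empirical law of $v$ on the cell $\hat\phi(u)=j$, or on the whole sample if the cell is empty. Let $\hat Q$ draw $u$ from the sample and then $v\sim\hat P_{\hat\phi(u)}$.
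> 3. Over $\phi\in\Phi$ and $Y\in\mathcal Y$, maximize the JS divergence between the laws of $(\hat\phi(u),\phi(u),Y(v))$ under $\hat P$ and $\hat Q$. Stop if the maximum is at most $160N\eta$. Otherwise append the maximizing $Y$ to $\mathcal L$.
>
> *Return* $\hat\phi$ and $(\hat P_j)_{j\in[S]}$.

**The PVDP subroutine.** A *script* from layer $\tau$ chooses actions and finally reports a payoff, without looking at the real history $z_\tau$. The law of its payoff therefore depends on the past only through $s_\tau$.

To track the state, a script keeps a stored history $z$. After playing $a$ and seeing $x$, it decodes the *spliced* history $(z,a,x)$. If $z$ ends in the true current state, this string is distributed as a real continuation of $z$. Stored histories play the role of the access strings of Angluin (1987). Passing a roll-out index from layer to layer comes from MusIK.

Scripts are arranged in a matrix. The row belongs to a *prover*, who chooses the actions and may quit. The column belongs to a *verifier*, who tracks the state separately and selects the final payoff function.

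For a law $P$ on $[-1,1]$, define the tilted mean $\langle P\rangle_\theta=\mathbb E_{y\sim P}[y+\theta y^2]$. Let $\kappa=1/(18H)$.

> **Algorithm 2: PVDP (prover–verifier dynamic programming).** *Input:* a roll-in policy $\rho$, a layer $t$, and payoffs $R_1,\dots,R_S$. These are functions of $(a_t,w_t)$ into $[-1,1]$, with at most $S^2$ nonzero values in total.
>
> For $\tau=t,\dots,1$:
>
> 1. *Form the candidates.*
>    - If $\tau=t$, rows are actions and columns are indices $k\in[S]$. Entry $(a,k)$ plays $a$, continues uniformly, and pays $R_k$.
>    - If $\tau<t$, draw a fresh set $Z$ of $n$ histories $z_\tau$ from $\rho$. Rows are pairs $(z,a)\in Z\times\mathcal A$, and columns are $z'\in Z$. The entry plays $a$, sees $x$, and runs $\sigma_{\tau+1}[\hat\phi_{\tau+1}(z,a,x),\hat\phi_{\tau+1}(z',a,x)]$.
>    - In both cases add a row *quit*, which pays 0.
> 2. *Collect data.* In each of $n$ episodes, follow $\rho$ before layer $\tau-1$ and choose $a_{\tau-1}$ (if $\tau>1$) and $a_\tau$ uniformly. If $\tau=t$, continue uniformly. Otherwise run $\sigma_{\tau+1}[i,k]$ for uniform $(i,k)\in[S]^2$.
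> 3. *Define probes.* For row $\omega$ and column $\chi$, let $Y_{\omega,\chi}$ be the entry's payoff if $a_\tau$ and, when $\tau<t$, the pair $(i,k)$ agree with the entry's own choices. Otherwise let it be 0. Agreement has probability $1/\Lambda$, where $\Lambda=A$ if $\tau=t$ and $\Lambda=AS^2$ otherwise. The probes of *quit* are 0.
> 4. *Estimate.* Run Refine on these probes, with $u=z_\tau$ and $v$ the rest of the episode's record. Call its decoder $\hat\phi_\tau$, and set $\hat V_\theta(j;\omega,\chi)=\Lambda\langle\hat P_j^{Y_{\omega,\chi}}\rangle_\theta$.
> 5. *Select.* For $i,k\in[S]$, let
> $$\omega_\tau(i)\in\arg\max_\omega\min_\chi\hat V_{-(2\tau-1)\kappa}(i;\omega,\chi),\qquad\chi_\tau(i,k)\in\arg\min_\chi\hat V_{(2\tau-1)\kappa}(k;\omega_\tau(i),\chi).$$
> Let $\sigma_\tau[i,k]$ be the entry $(\omega_\tau(i),\chi_\tau(i,k))$.
>
> *Return* the prover's policy $\hat\pi$. It starts with memory $i_1=\hat\phi_1(x_1)$. If $\omega_\tau(i_\tau)=(z,a)$, it plays $a$ and sets $i_{\tau+1}=\hat\phi_{\tau+1}(z,a,x_{\tau+1})$. At layer $t$ it follows $\omega_t(i_t)$. After layer $t$, or after quitting, it acts uniformly.

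**The main loop.** SPLICE estimates the future laws that occur at each layer. For each estimate and each radius $r$, it asks the prover to reach a state whose future law is within $O(r)$ of that estimate.

> **Algorithm 3: SPLICE.** Start with $\Psi=\{\text{uniform policy}\}$. In each of $S\ell+1$ rounds, fix $\rho=\mathrm{unif}(\Psi)$ and do the following for every $t<H$ and $a\in\mathcal A$.
>
> 1. Draw $n$ pairs $(z_t,w_t)$ by following $\rho$, playing $a$ at layer $t$, and continuing uniformly. Run Refine with $\mathcal Y=\Phi$, and call the returned laws $\hat K_1,\dots,\hat K_S$.
> 2. For $i,k\in[S]$, let $\phi$ maximize $\mathrm{JS}(\hat K_i^\phi,\hat K_k^\phi)$. With $0/0=0$, set
> $$F_{ik}(w)=\frac12\cdot\frac{\hat K_k^\phi-\hat K_i^\phi}{\hat K_k^\phi+\hat K_i^\phi}\big(\phi(w)\big),\qquad G_{ik}=F_{ik}-\tfrac12F_{ik}^2-\mathbb E_{\hat K_i}\big[F_{ik}+\tfrac12F_{ik}^2\big].$$
> 3. For each $i\in[S]$ and $r\in\{2^{-1},\dots,2^{-\ell}\}$, run PVDP with $\rho$, $t$ and
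> $$R_k=\tfrac14\mathbf 1\{a_t=a\}\,\big(r-G_{ik}(w_t)\big),\qquad k\in[S].$$
> Add its output to $\Psi$.
>
> *Return* $\Psi$, which has at most $M$ elements.

**Efficient implementation.** Step 1 of Refine is one call to (2), in which each sample is repeated with the labels $(Y,Y(v))$ for $Y\in\mathcal L$. Step 3 takes one call when $\mathcal Y=\Phi$, and one call per probe when $\mathcal Y$ is an explicit list. Each $F_{ik}$ takes one call. All remaining steps enumerate sets of polynomial size.

### 3.3 Main Result

Below, $\tilde O$ hides factors polylogarithmic in $S,A^m,H,1/\gamma,1/\varepsilon$ and $\log(|\Phi|/\delta)$.

**Theorem 3.1 (Main theorem for SPLICE).** Let $\varepsilon,\delta\in(0,1)$, and suppose Assumptions 2.1 and 2.2 hold. For a suitable $n$, with probability at least $1-\delta$, SPLICE returns a $\big(1/(64SB),\varepsilon\big)$-policy cover of size $\tilde O(S^2AH)$. The number of episodes is

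$$\tilde O\left(\frac{A^{2m+2}H^5S^{12}\big(S^5+\log(|\Phi|/\delta)\big)}{\gamma^2\varepsilon}\right).$$

The running time and the number of oracle calls are polynomial in this quantity.

To our knowledge, this is the first oracle-efficient, model-free exploration guarantee with polynomial cost for rich observations and unbounded decoder memory. Its rate cannot be improved.

**Theorem 3.2 (Lower bound).** Let $\gamma\le1/8$, $\varepsilon\in(0,1)$ and $M_0/\alpha\le2^{H-3}$. There is a family of environments with $A=2$, $S=3H$ and $|\Phi|=2^{H-1}$, satisfying both assumptions with $m=1$, on which the following holds. Any algorithm that uses at most $1/(256\gamma^2\varepsilon)$ episodes and returns at most $M_0$ policies fails to return an $(\alpha,\varepsilon)$-cover with probability at least $1/2$ on some member.

On this family, the covers of Theorem 3.1 meet the size condition once $H$ is a large enough multiple of $\log\log(1/(\gamma\varepsilon))$. The two theorems then match up to logarithmic factors.

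For Block MDPs, one further pass gives a constant coverage factor.

**Corollary 3.3 (Block MDPs).** In a Block MDP with $\phi_\star\in\Phi$, one can compute, with probability at least $1-\delta$, a $(1/2,\varepsilon)$-policy cover of size at most $S$ for every layer. This takes $\tilde O\big(\mathrm{poly}(S,A,H)\log(2|\Phi|/\delta)/\varepsilon\big)$ episodes and polynomially many oracle calls.

This improves both the coverage factor and the rate of MusIK. The $1/\varepsilon^2$ lower bound quoted by Mhammedi et al. (2023a) concerns policy optimization. For covers in tabular MDPs, the rate $1/\varepsilon$ is due to Jin et al. (2020). Our powers of $S$, $A$ and $H$ are larger than MusIK's, so our bound is the smaller one only when $\varepsilon$ is below an inverse polynomial.

**Remark 3.1.** The proof uses Assumption 2.2 only for pairs with $D(T^m_{s,a},T^m_{\tilde s,a})\ge\varepsilon/(8S^2B)$. Suppose we know only that, for each pair, some test preserves a fraction $\sigma$ of the total variation between $T^m_{s,a}$ and $T^m_{\tilde s,a}$. Since $D^2/4\le\mathrm{TV}^2\le D$, Theorem 3.1 applies with $\gamma^2=\sigma^2\varepsilon/(32S^2B)$. The rate is then $1/(\sigma^2\varepsilon^2)$.

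### 3.4 Application to Reward-Based RL

Suppose the learner also observes rewards in $[0,1]$. The reward at layer $h$ is drawn, independently of everything else, from a law that depends on $(s_h,a_h)$. PVDP can then take the place of PSDP.

**Theorem 3.4.** Under Assumptions 2.1 and 2.2, SPLICE followed by one call to PVDP returns, with probability at least $1-\delta$, a policy that is $\varepsilon$-optimal among all history-dependent policies. It uses $\tilde O\big(\mathrm{poly}(S,A^m,H)\log(2|\Phi|/\delta)/(\gamma^2\varepsilon^2)\big)$ episodes.

## 4 Overview of Analysis

### 4.1 Key Analysis Tools: Uniform Prediction and the Prover–Verifier Game

The first lemma says that one decoder predicts all probes, with error of order $1/n$.

**Lemma 4.1 (Guarantee for Refine).** Suppose the pairs are i.i.d., and $v$ is independent of $u$ given $s=\phi_\star(u)$. Let $P_s$ be the law of $v$ given $s$. With probability at least $1-\delta'$, for all $s$ and $j$,

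$$\Pr[\phi_\star(u)=s,\ \hat\phi(u)=j]\cdot D_{\mathcal Y}(P_s,\hat P_j)\le\lambda:=1300N\eta.$$

From now on, $\lambda$ is the largest such value over the calls under discussion. Within SPLICE,

$$\lambda=\tilde O\big(S(S^5+\log(|\Phi|/\delta))/n\big).$$

Next consider policies that may quit at any layer up to $t$. Let $\bar d^\pi(s)$ be the probability of visiting $s$ without quitting there or earlier. Let $\bar{\mathbb E}^\pi$ be the expectation in which episodes that quit count as zero. We call $\pi$ *$(C,\beta)$-covered* if $\bar d^\pi(s)\le Cd^\rho(s)+\beta$ for all $s$ in layers $1,\dots,t$. For $s\in\mathcal S_t$, define

$$v^\pm(s,a)=\min_k\ \mathbb E_{w\sim K_{s,a}}\big[R_k(a,w)\pm\tfrac19R_k(a,w)^2\big].$$

**Lemma 4.2 (Guarantee for PVDP).** Fix $C\ge1$ and $\beta>0$, and let $n\ge(2C/\beta)\log(SA/\delta')$. Under Assumption 2.1, the following holds with probability at least $1-2H\delta'$. If the output $\hat\pi$ is $(C,\beta)$-covered, then every $(C,\beta)$-covered $\pi$ satisfies

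$$\bar{\mathbb E}^{\hat\pi}[v^+(s_t,a_t)]\ge\bar{\mathbb E}^\pi[v^-(s_t,a_t)]-\mathrm{err},\qquad\mathrm{err}=1300H^2A^2S^4C\lambda+16S\beta.$$

The minimum over $k$ sits inside the expectation. The prover is therefore judged state by state and gains nothing by imitating the target with a mixture.

The error is linear in $\lambda$ because the tilts absorb the variance terms. This use of log-loss and triangular discrimination is in the spirit of Foster and Krishnamurthy (2021).

### 4.2 From the Game to a Policy Cover

**Lemma 4.3 (The payoffs detect a ball).** Consider the call to PVDP with parameters $(t,a,i,r)$. For $s\in\mathcal S_t$, let $b(s)=\min_kD_\Phi(K_{s,a},\hat K_k)$. Then

$$4v^-(s,a)\ge\tfrac{17}{18}r-2D_\Phi(K_{s,a},\hat K_i),$$

$$4v^+(s,a)\le2r\,\mathbf 1\{D_\Phi(K_{s,a},\hat K_i)\le17r\}+25\,b(s).$$

To cover a state $s'$, we pick an earlier state and action through which it is often reached. The three lemmas give a policy that reaches states with nearly the same future law. By Assumption 2.2, these states also lead to $s'$.

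Two known devices supply the coverage that Lemma 4.2 requires. For the comparator $\pi$, we use the truncation of Mhammedi et al. (2023a). For the output $\hat\pi$, we repeat the construction until some round finds nothing substantially new, as in Golowich et al. (2022) and Rohatgi and Foster (2025).

## 5 Discussion

Efficient exploration does not require the latent state to be visible in any bounded window. It is enough that the past determines the state and that differences in latent transitions show in the future. We have not optimized the powers of $S$, $A$ and $H$. It would be useful to allow approximate decodability, and to weaken (2) to an oracle that is correct only on well-specified data. Temporally correlated exogenous noise would need a different idea, because spliced histories are then no longer distributed as real ones.

## A Proofs for Structural Results

**Proof of Proposition 2.1.** In cases 1 and 2, let each decoder read the last $m$ steps of a history and the first $m$ steps of a future. Then $K_{s,a}^{\phi_\star}=T^m_{s,a}$. Case 3 follows from $D\le2$.

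For case 4, let $b=T^1_{s,a}$ and $\tilde b=T^1_{\tilde s,a}$. Let $I$ be the intersection of their supports. Let $b_1,\tilde b_1$ be their restrictions to the complement of $I$, and put $e=\|b_1\|_1+\|\tilde b_1\|_1$. Then

$$D(b,\tilde b)=\sum_{u\in I}\Big(\sqrt{b(u)}-\sqrt{\tilde b(u)}\Big)^2+e.$$

For $u\in I$, the event that the first two coordinates of the test both equal $u$ has probabilities $b(u)$ and $\tilde b(u)$ under the two laws. Outside these events, $g(x)$ has the sub-probability laws

$$P=\sum_ub_1(u)\,q(\cdot\mid u)^g,\qquad Q=\sum_u\tilde b_1(u)\,q(\cdot\mid u)^g.$$

Since $b_1$ and $\tilde b_1$ have disjoint supports, $\|P-Q\|_1\ge\sigma e$. Cauchy–Schwarz gives $\|P-Q\|_1^2\le2eD(P,Q)$, so $D(P,Q)\ge\sigma^2e/2$. The claim follows from data processing and $\sigma\le1$. ∎

**Lemma A.1.** For laws $P,Q$ on a finite subset of $[-1,1]$, $|\theta|\le1$ and $0<\xi\le1$,

$$\langle P\rangle_{\theta-\xi}-6D(P,Q)/\xi\le\langle Q\rangle_\theta\le\langle P\rangle_{\theta+\xi}+6D(P,Q)/\xi.$$

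**Proof.** We have $|y+\theta y^2|\le2|y|$ and $|P-Q|\le2\sqrt P\,|\sqrt P-\sqrt Q|+(\sqrt P-\sqrt Q)^2$. By Cauchy–Schwarz,

$$|\langle P\rangle_\theta-\langle Q\rangle_\theta|\le4\sqrt{\mathbb E_P[y^2]\,D}+2D\le\xi\,\mathbb E_P[y^2]+6D/\xi.\qquad∎$$

## B Proof of Lemma 4.1 (Guarantee for Refine)

**Concentration.** For $n$ i.i.d. draws from a law $P$ on $k'$ points, the empirical law satisfies $\Pr[\mathrm{KL}(\hat P\|P)>\eta]\le(n+1)^{k'}e^{-n\eta}$ (Cover and Thomas, 2006, Theorem 11.2.1). So, with probability at least $1-\delta'$, this divergence is at most $\eta$ for the variables $(\phi(u),\phi'(u),s,Y(v))$, simultaneously for all $\phi,\phi',Y$. We work on this event.

Let $\tilde P$ draw $u$ from the sample and then $v\sim P_{\phi_\star(u)}$. The chain rule and conditional independence give, on the same variables,

$$\mathrm{KL}(\hat P\|\tilde P)\le\eta,\qquad\text{and hence}\qquad\hat I(Y;\phi\mid s)\le\eta.\tag{3}$$

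Here $\hat I$ denotes mutual information under $\hat P$.

**Three measures of error.** Fix an iteration, with decoder $\hat\phi$. Let $\hat P(s,j)$ be the empirical law of $(s,\hat\phi(u))$. Let $\mathrm{sc}(Y)$ be the maximum over $\phi$ in step 3, and define

$$\mathrm{res}(Y)=\sum_{s,j}\hat P(s,j)D(P_s^Y,\hat P_j^Y),\qquad\mathrm{var}(Y)=\sum_{s,s',j}\frac{\hat P(s,j)\hat P(s',j)}{\hat P(j)}D(P_s^Y,P_{s'}^Y).$$

For any $\phi$, we have $\mathrm{res}(Y)=D(\tilde P,\hat Q)$ on the variables $(\hat\phi,\phi,s,Y)$. By (1) and (3),

$$\mathrm{sc}(Y)\le4\eta+4\,\mathrm{res}(Y),\qquad\mathrm{res}(Y)\le2\eta+4\,\mathrm{sc}(Y).\tag{4}$$

The second inequality takes $\phi=\phi_\star$. We also have

$$\mathrm{var}(Y)\le4\,\mathrm{res}(Y),\qquad\mathrm{res}(Y)\le2\,\mathrm{var}(Y)+2\eta.\tag{5}$$

The first inequality passes through $\hat P_j^Y$. The second passes through $\bar P_j=\sum_{s'}\hat P(s'\mid j)P_{s'}^Y$. Convexity bounds the distance from $P_s^Y$ to $\bar P_j$, and (3) gives $\sum_j\hat P(j)D(\bar P_j,\hat P_j^Y)\le\eta$.

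**The listed probes are predicted well.** Use the identity

$$\hat{\mathsf H}(Y\mid\hat\phi)-\hat{\mathsf H}(Y\mid s)=\hat I(Y;s\mid\hat\phi)-\hat I(Y;\hat\phi\mid s).$$

Since $\phi_\star$ is feasible in step 1, (3) gives $\sum_{Y\in\mathcal L}\hat I(Y;s\mid\hat\phi)\le N\eta$. On the variables $(\hat\phi,s,Y)$, we have $\hat I(Y;s\mid\hat\phi)=\mathrm{KL}(\hat P\|\hat Q)$. Hence $\mathrm{res}(Y)\le2\eta+2\hat I(Y;s\mid\hat\phi)$, and (5) yields

$$\sum_{Y\in\mathcal L}\mathrm{var}(Y)\le16N\eta.\tag{6}$$

**Termination.** Let $\Gamma_Y$ be the Gram matrix of the unit vectors $\sqrt{P_s^Y}$, indexed by states. Then $\mathrm{var}(Y)=\mathrm{tr}(L\Gamma_Y)$, where

$$L=\sum_{s,s',j}\frac{\hat P(s,j)\hat P(s',j)}{\hat P(j)}(e_s-e_{s'})(e_s-e_{s'})^\top\succeq0,\qquad\mathrm{tr}\,L\le2.$$

Put $\Sigma=\eta I+\sum_{Y\in\mathcal L}\Gamma_Y$. By (6), $\mathrm{tr}(L\Sigma)\le(16N+2)\eta$.

If $Y$ is appended, then (4) and (5) give $\mathrm{var}(Y)>(20N-3/2)\eta\ge\mathrm{tr}(L\Sigma)$. Thus $\Gamma_Y\not\preceq\Sigma$, and so $\det(\Sigma+\Gamma_Y)\ge2\det\Sigma$.

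After $N$ such steps, the trace bound on the determinant would give $2^N\le(1+N/\eta)^S\le(1+Nn)^S$. But the choice of $N$ gives $2^{N/S}\ge2Nn>1+Nn$. So the stopping rule is met within $N$ iterations.

**Conclusion.** When the algorithm stops, (4) gives $\mathrm{res}(Y)\le(640N+2)\eta$ for every $Y$. The true probabilities satisfy $P(s,j)\le2\hat P(s,j)+2(\sqrt{P(s,j)}-\sqrt{\hat P(s,j)})^2$. Therefore

$$\sum_{s,j}P(s,j)D(P_s^Y,\hat P_j^Y)\le2\,\mathrm{res}(Y)+4\eta\le1300N\eta.$$

Keep one term and maximize over $Y$. ∎

## C Proof of Lemma 4.2 (Guarantee for PVDP)

**Estimation.** Let $V_\theta(s;\omega,\chi)$ be the tilted mean of the payoff of entry $(\omega,\chi)$ when started at $s\in\mathcal S_\tau$. It is nondecreasing in $\theta$ and lies in $[-2,2]$ for the tilts we use.

Scripts do not read the real history, and the probes are fixed before the data are drawn. So Lemma 4.1 applies at each layer, and $V_\theta(s;\omega,\chi)=\Lambda\langle P_s^{Y_{\omega,\chi}}\rangle_\theta$.

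Put $e_\tau(s,j)=(6\Lambda/\kappa)D_{\mathcal Y}(P_s,\hat P_j)$. By Lemma A.1, for every entry,

$$V_{\theta-\kappa}(s;\omega,\chi)-e_\tau(s,j)\le\hat V_\theta(j;\omega,\chi)\le V_{\theta+\kappa}(s;\omega,\chi)+e_\tau(s,j).\tag{7}$$

Summing Lemma 4.1 over $(s,j)$ shows that, under the data law of layer $\tau$,

$$\mathbb E\,e_\tau(s_\tau,\hat\phi_\tau(z_\tau))\le\zeta:=108HAS^4\lambda.\tag{8}$$

Define

$$W_\tau(s)=\max_\omega\min_\chi V_{-2\tau\kappa}(s;\omega,\chi),\qquad U_\tau(s,i)=\min_\chi V_{2\tau\kappa}(s;\omega_\tau(i),\chi).$$

Applying (7) on both sides of each selection rule gives, for all $s,i,k,\chi$,

$$V_{-2(\tau-1)\kappa}(s;\omega_\tau(i),\chi)\ge W_\tau(s)-2e_\tau(s,i),\tag{9}$$

$$V_{2(\tau-1)\kappa}(s;\omega_\tau(i),\chi_\tau(i,k))\le U_\tau(s,i)+2e_\tau(s,k).\tag{10}$$

**Good stored histories.** For $\tau<t$ and a history $z$ with state $s$, let

$$\bar e(z,a)=\mathbb E\big[e_{\tau+1}(s',\hat\phi_{\tau+1}(z,a,x))\big],\qquad s'\sim T(\cdot\mid s,a),\quad x\sim q(\cdot\mid s').$$

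The data for layer $\tau+1$ follow $\rho$ and then take a uniform action at layer $\tau$. So (8) gives $\sum_a\mathbb E^\rho\,\bar e(z_\tau,a)\le A\zeta$.

Call $s$ *heavy* if $d^\rho(s)\ge\beta/C$. Fix a heavy $s$ and an action $a$. By Markov's inequality, with probability at least $\beta/(2C)$ a draw $z$ from $\rho$ has state $s$ and satisfies

$$\bar e(z,a)\le2\,\mathbb E^\rho[\bar e(z_\tau,a)\mid s_\tau=s].$$

The set $Z$ is drawn after $\bar e$ is fixed. With probability at least $1-\delta'$, it therefore contains such a history $z_{s,a}$ for every heavy $s$ and every $a$. These events and those of Lemma 4.1 hold at all layers with probability at least $1-2H\delta'$.

For $s$ in a layer $\tau<t$, set $g(s)=\min\{4,\ 4\sum_a\mathbb E^\rho[\bar e(z_\tau,a)\mid s_\tau=s]\}$ if $s$ is heavy, and $g(s)=4$ otherwise. Every $(C,\beta)$-covered policy satisfies

$$\sum_{\tau<t}\sum_{s\in\mathcal S_\tau}\bar d^\pi(s)g(s)\le4HCA\zeta+8S\beta.\tag{11}$$

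Let $J$ be the expected payoff of the script $\sigma_1[j,j]$ with $j=\hat\phi_1(x_1)$. We bound $J$ from both sides.

**Lower bound on $J$.** For a heavy $s\in\mathcal S_\tau$ with $\tau<t$, consider the row $(z_{s,a},a)$. Whatever the column, the next row is $\omega_{\tau+1}(\hat\phi_{\tau+1}(z_{s,a},a,x))$. So (9) at layer $\tau+1$ gives

$$W_\tau(s)\ge\mathbb E[W_{\tau+1}(s')\mid s,a]-2\bar e(z_{s,a},a).$$

The same inequality holds trivially with a loss of 4. Hence, for all $s$ and $a$,

$$W_\tau(s)\ge\mathbb E[W_{\tau+1}(s')\mid s,a]-g(s).$$

The row *quit* gives $W_\tau\ge0$. Since $2t\kappa\le1/9$, we also have $W_t(s)\ge v^-(s,a)$ for every $a$. Telescope along $\pi$, and use (8) and (9) at layer 1:

$$J\ge\bar{\mathbb E}^\pi[v^-(s_t,a_t)]-\sum_s\bar d^\pi(s)g(s)-2\zeta.$$

**Upper bound on $J$.** If $\omega_\tau(i)$ is *quit*, then $U_\tau(s,i)=0$. If $\omega_t(i)$ is an action $a$, then $U_t(s,i)\le v^+(s,a)$.

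Now let $\tau<t$ and $\omega_\tau(i)=(z,a)$. If $s$ is heavy, take the column $z_{s,a}$ and apply (10) at layer $\tau+1$. Together with the trivial bound, this gives, for every $s$,

$$U_\tau(s,i)\le\mathbb E\big[U_{\tau+1}(s',\hat\phi_{\tau+1}(z,a,x))\mid s,a\big]+g(s).$$

The prover's stored history $z$ need not have state $s$ here. The pair inside the expectation is the next state and memory of $\hat\pi$. Telescope along $\hat\pi$, and use (8) and (10) at layer 1:

$$J\le\bar{\mathbb E}^{\hat\pi}[v^+(s_t,a_t)]+\sum_s\bar d^{\hat\pi}(s)g(s)+2\zeta.$$

By (11), the error terms in the two bounds total at most $12HCA\zeta+16S\beta\le\mathrm{err}$. ∎

## D Proofs for SPLICE

### D.1 Proof of Lemma 4.3

Write $K=K_{s,a}$, $F=F_{ik}$ and $G=G_{ik}$, and write $KF$ for $\mathbb E_KF$. Let $Q_2=(K+\hat K_i)F^2$. Then

$$KG=(K-\hat K_i)F-\tfrac12Q_2,\qquad|G|\le\tfrac32\big(|F|+\hat K_i|F|\big).$$

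Thus $|R_k|\le1$ and $KG^2\le\frac92Q_2$. It follows that $\frac49KR_k^2\le\frac r{18}+\frac14Q_2$, and so

$$4K\big[R_k-\tfrac19R_k^2\big]\ge\tfrac{17}{18}r-\big[(K-\hat K_i)F-\tfrac14Q_2\big],\tag{12}$$

$$4K\big[R_k+\tfrac19R_k^2\big]\le\tfrac{19}{18}r-\big[(K-\hat K_i)F-\tfrac34Q_2\big].\tag{13}$$

Let $\phi$ be the test that defines $F$. Maximizing the last bracket of (12) over all functions of $\phi(w)$ gives $\Delta(K^\phi,\hat K_i^\phi)\le2D_\Phi(K,\hat K_i)$. This holds for every $k$, which proves the first claim.

For the second claim, choose $k$ attaining $b=b(s)$. Lemma A.1 with $\xi=1/4$ gives $K(F-\frac34F^2)\ge\hat K_k(F-F^2)-24b$. So the last bracket of (13) is at least

$$(\hat K_k-\hat K_i)F-(\hat K_k+\hat K_i)F^2-24b=\tfrac14\Delta(\hat K_k^\phi,\hat K_i^\phi)-24b.$$

Since $\phi$ maximizes JS, (1) gives

$$\Delta(\hat K_k^\phi,\hat K_i^\phi)\ge\tfrac12D_\Phi(\hat K_k,\hat K_i)\ge\tfrac14D_\Phi(K,\hat K_i)-\tfrac12b.$$

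Hence $4v^+(s,a)\le\frac{19}{18}r-\frac1{16}D_\Phi(K,\hat K_i)+25b$. The claim follows because $19/18<17/16$. ∎

### D.2 Proof of Theorem 3.1 (Main Guarantee for SPLICE)

**Parameters.** Set

$$C=64SBM,\qquad\nu=\frac{\gamma^2\varepsilon}{560S^2B},\qquad\beta=\frac\nu{1000S}.$$

Choose $n$ so that

$$H^2A^2S^4C\lambda\le10^{-5}\nu,\qquad n\ge(2C/\beta)\log(SA/\delta').\tag{14}$$

Since $M=\tilde O(S^2AH)$, both conditions hold for some

$$n=\tilde O\big(A^3B^2H^3S^{10}(S^5+\log(|\Phi|/\delta))/(\gamma^2\varepsilon)\big).$$

SPLICE uses at most $3HMn$ episodes, which is the stated bound. With probability at least $1-3HM\delta'=1-\delta$, Lemmas 4.1 and 4.2 hold for all calls. We work on this event.

**Truncation.** Define *good* states layer by layer. Let $\bar p(s)$ be the largest probability of reaching $s$ while visiting only good states at earlier layers. Call $s$ good if $\bar p(s)\ge\varepsilon/(2S)$.

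Splitting a trajectory at its first state that is not good shows that $p(s)\le\bar p(s)+\varepsilon/2$. So every $s$ with $p(s)\ge\varepsilon$ is good and has $\bar p(s)\ge p(s)/2$.

**A quiet round.** Let $c(s)=\max\{\beta/2,\ \max_{\pi\in\Psi}d^\pi(s)\}$. This number never decreases and lies in $[1/n,1]$. So there is a round in which no $c(s)$ more than doubles.

Fix that round. Let $\rho$ be its roll-in policy, and let $\Psi'$ be the set of policies at its end. Every $\pi\in\Psi'$ satisfies

$$d^\pi(s)\le\max\{\beta,\ 2Md^\rho(s)\}\quad\text{for all }s.\tag{15}$$

In particular, every output of this round is $(C,\beta)$-covered. It remains to prove, by induction on the layer, that

$$\max_{\pi\in\Psi'}d^\pi(s')\ge\frac{\bar p(s')}{32SB}\quad\text{for all good }s'.\tag{16}$$

For layers $h\le m$, the uniform policy proves (16). Now let $s'\in\mathcal S_h$ be good with $h>m$, and put $t=h-m$. For a good $s$ in an earlier layer, the right side of (16) exceeds $\beta$. So (15) and the induction hypothesis give

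$$\bar p(s)\le Cd^\rho(s).\tag{17}$$

**Choosing a source.** Uniform play matches any $m-1$ actions with probability $1/B$. Hence

$$\bar p(s')\le B\sum_{\text{good }s\in\mathcal S_t}\bar p(s)\max_aT^m_{s,a}(s').$$

Choose a good $s_0\in\mathcal S_t$ and an action $a$ such that $p_0=\bar p(s_0)$ and $T_0=T^m_{s_0,a}(s')$ satisfy $p_0T_0\ge\bar p(s')/(SB)$.

Let $r$ be the power of two in $(\gamma^2T_0/280,\ \gamma^2T_0/140]$. Then $p_0r\ge\nu\ge1/n$, so SPLICE uses this radius. Let $i$ attain $b(s_0)$, and let $\hat\pi$ be the output of the call $(t,a,i,r)$.

**Reaching a ball around the source.** Each state puts at least a $1/S$ fraction of its mass in some cell. So Lemma 4.1 gives $d^\rho(s)b(s)\le S\lambda$ for all $s\in\mathcal S_t$. By (14) and (17), $b(s_0)\le SC\lambda/p_0\le r/8$. Lemma 4.3 then gives $4v^-(s_0,a)\ge r/2$.

Let $\pi$ attain $\bar p(s_0)$ and quit at every state that is not good. At layer $t$, let it play $a$ at $s_0$ and quit elsewhere. By (17), it is $(C,\beta)$-covered.

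Let $\mathcal B=\{s\in\mathcal S_t:D_\Phi(K_{s,a},\hat K_i)\le17r\}$. The payoffs vanish when $a_t\ne a$. So Lemmas 4.2 and 4.3 give

$$2r\,\mathbb P^{\hat\pi}[s_t\in\mathcal B,\ a_t=a]\ge\frac{p_0r}2-4\,\mathrm{err}-25\sum_{s\in\mathcal S_t}d^{\hat\pi}(s)b(s).$$

By (15) and $b\le2$, the last sum is at most $CS^2\lambda+2S\beta$. By (14), the two subtracted terms total at most

$$5225H^2A^2S^4C\lambda+114S\beta\le\nu/4\le p_0r/4.$$

Therefore $\mathbb P^{\hat\pi}[s_t\in\mathcal B,\ a_t=a]\ge p_0/8$.

**The ball leads to $s'$.** For $s\in\mathcal B$,

$$D_\Phi(K_{s,a},K_{s_0,a})\le34r+r/4<\gamma^2T_0/4.$$

If $T^m_{s,a}(s')<T_0/4$, then $D(T^m_{s,a},T^m_{s_0,a})>T_0/4\ge\varepsilon/(8S^2B)$, which contradicts Assumption 2.2. So $T^m_{s,a}(s')\ge T_0/4$.

Since $\hat\pi$ acts uniformly after layer $t$, we get $d^{\hat\pi}(s')\ge p_0T_0/32\ge\bar p(s')/(32SB)$. This proves (16) and the theorem. ∎

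## E Proofs for Block MDPs and Reward-Based RL

Both proofs first run SPLICE with accuracy $\varepsilon_1$ and confidence $\delta/2$. Let $\rho=\mathrm{unif}(\Psi)$ and $C=64SB|\Psi|$. Every state then has $p(s)<\varepsilon_1$ or $p(s)\le Cd^\rho(s)$. So every policy is $(C,\varepsilon_1)$-covered. The remaining failure probability is split evenly among the later calls.

### E.1 Proof of Corollary 3.3

Any policy covers layer 1. Fix $h\ge2$ and put $t=h-1$. Let $\mathbb Q$ be the law obtained by following $\rho$ and choosing $a_t$ uniformly.

In a Block MDP, $(x_t,a_t)$ is independent of $x_h$ given $s_h$. Run Refine with $u=x_h$, $v=(x_t,a_t)$ and the probes $(\phi(x_t),a_t)$ for $\phi\in\Phi$. The action enters (2) as side input.

For each cell $j$, run PVDP with all payoffs equal to $\mathbf 1\{\hat\phi(x_h)=j\}$. Write $P^\pi(j)=\mathbb P^\pi[\hat\phi(x_h)=j]$. By Lemma 4.2 with $\beta=\varepsilon_1$, the output $\hat\pi_j$ satisfies

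$$P^{\hat\pi_j}(j)\ge\tfrac45\sup_\pi P^\pi(j)-\mathrm{err}.\tag{18}$$

Fix $s'\in\mathcal S_h$ with $p(s')\ge\varepsilon>S\varepsilon_1$, so that $\mathbb Q(s')>0$. Choose $j$ with $\mathbb Q(s',j)\ge\mathbb Q(s')/S$, and put $k_0=\mathbb Q(s')/\mathbb Q(j)\le S$.

Let $Q_{s'}$ and $Q_j$ be the laws of $(s_t,a_t)$ under $\mathbb Q$ given $s_h=s'$ and given $\hat\phi(x_h)=j$. Let $\hat Q_j$ be the corresponding image of $\hat P_j$. Lemma 4.1 gives $\mathbb Q(s')D(Q_{s'},\hat Q_j)\le S\lambda$. With convexity, it also gives $\mathbb Q(j)D(Q_j,\hat Q_j)\le S\lambda$. Hence

$$\mathbb Q(s')D(Q_{s'},Q_j)\le4S^2\lambda.$$

For a policy $\pi$, let $f(s,a)=\mathbb P^\pi[s_t=s,a_t=a]/\mathbb Q[s_t=s,a_t=a]$ if $p(s)\ge\varepsilon_1$, and $f(s,a)=0$ otherwise. Then $0\le f\le CA$, and

$$d^\pi(s')-\mathbb Q(s')\,Q_{s'}f\in[0,S\varepsilon_1],\qquad k_0P^\pi(j)-\mathbb Q(s')\,Q_jf\in[0,S^2\varepsilon_1].$$

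Minkowski's inequality gives $(\sqrt{Q_{s'}f}-\sqrt{Q_jf})^2\le CA\,D(Q_{s'},Q_j)$. So, for every $\pi$,

$$\Big|\sqrt{d^\pi(s')}-\sqrt{k_0P^\pi(j)}\Big|\le\xi:=2S\sqrt{CA\lambda}+S\sqrt{\varepsilon_1}.$$

Combining this with (18),

$$\sqrt{d^{\hat\pi_j}(s')}\ge\sqrt{\tfrac45p(s')}-2\xi-\sqrt{S\,\mathrm{err}}.$$

Take $\varepsilon_1=c\varepsilon/S^2$ and $\lambda\le c\varepsilon/(H^2A^2S^5C)$ for a small absolute constant $c$. The right side is then at least $\sqrt{p(s')/2}$. These choices, and the sample condition of Lemma 4.2, are met within the stated number of episodes. ∎

### E.2 Proof of Theorem 3.4

We simulate an environment with horizon $H+2$. After action $a_h$ in an original state, the process stops with probability $1/(H-h+1)$. It then enters a visible absorbing chain *win* with probability equal to the observed reward, and a chain *lose* otherwise. The stopping layer is uniform, so a policy's winning probability is its expected total reward divided by $H$.

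The new environment has at most $5S$ states. It is history-decodable once each decoder labels the absorbing states correctly. In (2), such examples are represented by a side input and a fixed dummy string.

Let $\rho'$ follow $\rho$ and switch to uniform actions at a uniformly random layer in $[H]$. In the original environment it visits each pair $(s,a)$ with probability at least $d^\rho(s)/(HA)$. Each occupancy in the new environment is a fixed combination of the original state-action occupancies, with coefficients in $[0,1]$. So every policy is $(CHA,S\varepsilon_1)$-covered by $\rho'$.

Put $u=\varepsilon/H$. Run PVDP with $\rho'$, $t=H+1$ and all payoffs equal to $u\,\mathbf 1\{x_{H+2}=\textit{win}\}$. For an optimal policy $\pi_\star$, Lemma 4.2 gives

$$(1+u/9)\,\mathbb P^{\hat\pi}[\textit{win}]\ge(1-u/9)\,\mathbb P^{\pi_\star}[\textit{win}]-\mathrm{err}/u.$$

Take $\varepsilon_1=cu^2/S^2$ for a small constant $c$, and take $n$ large enough that $\mathrm{err}\le u^2/2$. The winning probability of $\hat\pi$ is then within $u$ of optimal, so $\hat\pi$ is $\varepsilon$-optimal. Both stages use the stated number of episodes. ∎

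## F Proof of Theorem 3.2 (Lower Bound)

**Construction.** Each layer has the states *idle*, *alive* and *dead*. An episode starts alive with probability $\varepsilon$ and idle otherwise. Idle and dead are absorbing. In environment $\theta\in\{0,1\}^{H-1}$, the process stays alive after layer $h$ if $a_h=\theta_h$ and dies otherwise.

Idle emits a blank, dead emits $\mathrm{Ber}(1/2)$, and alive emits $\mathrm{Ber}(1/2+2\gamma)$. The map $\phi_\theta$ decodes a history by checking for blanks and comparing its actions with $\theta$. On a future, it returns the first observation.

Distinct emissions have $D\ge\mathrm{TV}^2\ge4\gamma^2$. So both assumptions hold, the second by case 3 of Proposition 2.1. The last alive state $s_H^+$ has $p(s_H^+)=\varepsilon$.

**Indistinguishability.** Let $P_\theta$ be the law of the learner's data and output after $n\le1/(256\gamma^2\varepsilon)$ episodes. Let $P_0$ be the same law when all non-idle states emit fair coins.

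For uniform $\theta$, a fixed action sequence is alive for at most two layers in expectation. Also $\mathrm{KL}(\mathrm{Ber}(1/2)\|\mathrm{Ber}(1/2+2\gamma))\le16\gamma^2$. The chain rule gives

$$\mathbb E_\theta\,\mathrm{KL}(P_0\|P_\theta)\le32n\varepsilon\gamma^2\le1/8.$$

By Pinsker's and Jensen's inequalities, $\mathbb E_\theta\,\mathrm{TV}(P_0,P_\theta)\le1/4$.

**Counting.** Along an alive path, the law of the observations does not depend on $\theta$. So every policy satisfies $\sum_\theta d_\theta^\pi(s_H^+)=\varepsilon$. A set of $M_0$ policies is therefore a cover for at most $M_0/\alpha\le2^{H-1}/4$ values of $\theta$.

Averaged over $\theta$, the success probability is at most $1/4$ under $P_0$, and hence at most $1/2$ under $P_\theta$. ∎
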